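\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale=0.75]{geometry}

\newtheorem{The}{Theorem}[section]
\newtheorem*{TheA}{Theorem A}
\newtheorem*{TheB}{Theorem B}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Estimating the deterministic part of the long-memory empirical process when the normalization is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_i=G(X_i)$ be a transformation of a long-range dependent Gaussian sequence. The limit of its empirical process is a random multiple of a function $J_m$, and the block bootstrap estimates $|J_m|$ if the normalization is known. We show what is lost if the correlations of $(X_i)$ contain an unknown constant factor. If the spectral density is bounded away from zero and $G$ ranges over the measurable functions of any given Hermite rank $m$, then no estimator of $|J_m|$ is uniformly consistent, and none has a rate of convergence valid for every $G$. For $m=1$ we find the minimax rate when a given sublevel set of $G$ consists of at most $k$ intervals with bounded finite endpoints, and $J_1$ is bounded away from zero at this level. For unknown correlations of order $j^{-D}$ and of bounded variation the rate is $n^{-\min\{D,1/k\}/2}$. With known correlations the rate $n^{-D/2}$ is attained for every $k$.\\\\
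\noindent{\sf\textbf{Keywords:}} long-range dependence, empirical process, bootstrap, minimax rate, Markov moment problem.
\end{abstract}

\section{Introduction}

K\"unsch's \cite{Ku} block bootstrap does not in general reproduce limit distributions under long memory, as Lahiri \cite{La} found for the sample mean. For the empirical process of subordinated Gaussian data $Y_i=G(X_i)$ the limit has the form $J_m(x)Z/m!$, with a deterministic function $J_m$ and a single random variable $Z$, see Dehling and Taqqu \cite{DT}. Tewes \cite{Te} showed that the bootstrap replaces $Z$ by a normal variable and keeps $J_m$. From this he obtained a consistent estimator of $|J_m|$ which needs no regularity of $G$. It does need the normalizing sequence, which is computed from the correlations of the unobserved $X_i$. Zhang, Lahiri and Nordman \cite{ZLN} later derived the bias, the variance and the optimal block length of block variance estimators, and allowed the memory exponent to be estimated. Their target is the long-run variance, in which the squared Hermite coefficient is multiplied by a power of the leading constant of the correlations. It is natural to ask whether the two factors can be separated, so that $J_m$ is estimated from the data alone. We know of no earlier lower bound for this problem.

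We show that a single unknown constant in the correlations changes the problem completely. Without assumptions on $G$ there is neither uniform consistency nor any rate, whatever the Hermite rank, provided the spectral density is bounded below. The reason is that a deterministic function can imitate additive noise, and noise multiplies all correlations by a constant. A function with few oscillations imitates noise only to a finite order. For Hermite rank one we turn this into matching upper and lower bounds. If a given sublevel set of $G$ consists of at most $k$ intervals, then, under the boundedness and nondegeneracy conditions of Section 2, not knowing the correlations adds exactly the term $n^{-1/(2k)}$ to the minimax rate.

The closest results known to us concern independent data. Matias \cite{Ma} studied deconvolution with an unknown noise variance. Wu and Yang \cite{WY}, building on Lindsay \cite{Li}, showed that the common variance of a mixture of $k$ normal laws has minimax rate $n^{-1/(2k)}$. We share with them the principle of moment matching, with the Markov moment problem (see Krein and Nudelman \cite{KN}) in the place of Gauss quadrature. In our model, however, the marginal law says nothing about the relevant moments. They have to be recovered from the dependence with accuracy $n^{-1/2}$, although the correlations are unknown and sample averages converge more slowly. That measure preserving maps approximate Markov operators goes back to Brown \cite{Br}, and we use a version with exact moments.

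\section{Main results}

Let $(X_i)$ be a stationary sequence of jointly Gaussian, standard normal variables with correlations
\[
\rho(j)=j^{-D}L(j),\qquad j\ge 1,
\]
where $0<D<1$ and $L$ is slowly varying. We observe $Y_i=G(X_i)$, $i\le n$, for an unknown measurable $G$, and write $F$ for the distribution function of $Y_1$. Let $\nu$, $\phi$ and $\Phi$ be the standard normal law, density and distribution function. The letter $\xi$ denotes standard normal variables independent of everything else. With the Hermite polynomials $H_q$ put
\[
J_q[f]=\int fH_q\,d\nu,\qquad J_q(x)=J_q^G(x)=J_q[1_{\{G\le x\}}].
\]
The Hermite rank $m$ is the least $q\ge1$ with $J_q\not\equiv0$, and $d_n^2=\Var\sum_{i\le n}H_m(X_i)$.

\begin{TheA}[Dehling, Taqqu]
If $mD<1$, then $d_n^{-1}\sum_{i\le n}(1_{\{Y_i\le x\}}-F(x))$ converges weakly, in the uniform topology, to $J_m(x)Z_m/m!$. Here $Z_m$ is a standardized Hermite variable of order $m$.
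\end{TheA}

We measure the error of an estimator by
\[
\err(\hat J,J)=\sup_{x\in\R}\big||\hat J(x)|-|J(x)|\big|.
\]
Draw $p=\lfloor n/l\rfloor$ blocks of length $l$ by the moving block bootstrap. Let $W^*(x)$ be the sum of the conditionally centered indicators $1_{\{Y_i^*\le x\}}$, and let $W_1^*,\dots,W_R^*$ be independent replicates.

\begin{TheB}[Tewes]
Let $mD<1$, $l\to\infty$ and $l=O(n^{1-\epsilon})$ for some $\epsilon>0$. Then
\[
\hat J(x)=\frac{m!}{d_l}\Big(\frac1{pR}\sum_{i=1}^RW_i^*(x)^2\Big)^{1/2}
\]
satisfies $\err(\hat J,J_m)\to0$ in probability, as first $n\to\infty$ and then $R\to\infty$.
\end{TheB}

Write $c\cdot\rho$ for the function which equals $1$ at lag $0$ and $c\rho(j)$ at all other lags. Passing from $\rho$ to $c\cdot\rho$ multiplies $d_l$ asymptotically by $c^{m/2}$. Our first result shows that no method can repair the dependence of Theorem B on this factor in a quantitative way. Estimators may be randomized, $P^n_{G,\rho}$ is the law of $(Y_1,\dots,Y_n)$, and $\TV$ is the total variation distance.

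\begin{The}\label{T1}
Let $G$ have Hermite rank $m\ge1$, and let $\lambda^{-2}\cdot\rho$ be a correlation function for some $\lambda\in(0,1)$. Let $\mathcal M$ be the set of measurable transformations with the same marginal $F$ and the same Hermite rank as $G$.
\begin{enumerate}
\item[(i)] For every $a\in(\lambda,1)$ there are $G_n\in\mathcal M$ with
\[
J_m^{G_n}=a^mJ_m^G\qquad\text{and}\qquad\TV\big(P^n_{G,\rho},P^n_{G_n,a^{-2}\cdot\rho}\big)\to0.
\]
Hence no estimator of $|J_m|$ is uniformly consistent over $\mathcal M\times\{\rho,a^{-2}\cdot\rho\}$.
\item[(ii)] For all estimators $\hat J_n$ and all positive $\epsilon_n\to0$ there are $G'\in\mathcal M$ and $c\in[1,1/\lambda]$, not depending on $n$, such that
\[
\limsup_{n\to\infty}P_{G',c\cdot\rho}\big(\err(\hat J_n,J_m^{G'})>\epsilon_n\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{The}

The condition on $\rho$ holds if the spectral density is bounded away from zero, as it is for fractional Gaussian noise. Part (i) applies to every $G$, and in particular to exactly Gaussian data.

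The alternatives $G_n$ are merely measurable. We now restrict the oscillation of $G$ and take $m=1$. Fix $B\ge2$, $M\ge1$, $0<\kappa\le1/4$ and a convex sequence $(r(j))_{j\ge0}$ with $r(0)=1$ which is regularly varying with index $-D$. By P\'olya's criterion $r$ is a correlation function. Let $\mathcal R$ be the set of all correlation functions with
\begin{equation}\label{classR}
B^{-1}r(j)\le\rho(j)\le Br(j)\quad\text{for }j\ge B,\qquad\sum_{j\ge0}|\rho(j+1)-\rho(j)|\le B.
\end{equation}
Its members need not be regularly varying. It contains $\mathcal R_0=\{c\cdot r:\frac12\le c\le1\}$. Let $\mathcal G_\infty$ be the set of measurable $G$ with $|J_1(0)|\ge\kappa$. For an integer $k\ge1$, let $\mathcal G_k$ consist of those $G\in\mathcal G_\infty$ for which $\{G\le0\}$ is a union of at most $k$ intervals whose finite endpoints lie in $[-M,M]$. Nothing is assumed about the other sublevel sets.

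We call $\epsilon_n$ the minimax rate over a set of pairs $(G,\rho)$ if some estimator has $\err(\hat J_n,J_1)=O_P(\epsilon_n)$ uniformly over the set, while for some constant $C$
\[
\liminf_{n\to\infty}\ \inf_{\hat J_n}\ \sup_{(G,\rho)}P_{G,\rho}\big(\err(\hat J_n,J_1)>\epsilon_n/C\big)>0.
\]
The estimator may depend on the set, and thus on $r,B,M,\kappa$ and $k$.

\begin{The}\label{T2}
\begin{enumerate}
\item[(i)] For every finite $k$ the minimax rate over $\mathcal G_k\times\mathcal R$, and also over $\mathcal G_k\times\mathcal R_0$, is
\[
r(n)^{1/2}+n^{-1/(2k)}.
\]
\item[(ii)] If $\rho\in\mathcal R$ is known, the rate $r(n)^{1/2}$ is attained uniformly over $\mathcal G_\infty$. For $\rho\in\mathcal R_0$ it is the minimax rate over $\mathcal G_k\times\{\rho\}$ for all $1\le k\le\infty$.
\end{enumerate}
\end{The}

\begin{Cor}
For $r(j)=(1+j)^{-D}$ the minimax rate over $\mathcal G_k\times\mathcal R$ is $n^{-\min\{D,1/k\}/2}$. Ignorance of the correlations costs nothing in the rate if and only if $k\le1/D$.
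\end{Cor}

\begin{Rem}
The lower bound in Theorem \ref{T2} uses only transformations all of whose sublevel sets have at most $k$ intervals. The estimator in the upper bound recovers $J_1$ up to one global sign, which is not identifiable. The two models in Theorem \ref{T1}(i) have asymptotically the same product $d_nJ_m$ when $mD<1$, so that theorem is no obstacle to confidence bands for $F$. We do not determine the rate corresponding to Theorem \ref{T2} for $m\ge2$.
\end{Rem}

The exponent $1/(2k)$ comes from the following inequality. For $0<a\le1$ let $T_af(x)=Ef(ax+\sqrt{1-a^2}\,\xi)$, so that $J_q[T_af]=a^qJ_q[f]$. Put
\[
\|g\|_*=\sup_{q\ge0}\frac{|J_q[g]|}{2^q\sqrt{q!}}.
\]
Let $\mathcal A$ be the family of unions $A$ of at most $k$ intervals, with finite endpoints in $[-M-1,M+1]$, such that $J_1[1_A]\ge\kappa/2$.

\begin{Lem}[Moment inequality]\label{Lmom}
There is $C=C(k,M,\kappa)$ such that for all $A,A'\in\mathcal A$ and $a\in[\kappa/2,1]$ the function $g=1_A-T_a1_{A'}$ satisfies
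\[
(1-a)^k+\|g\|_*\le C\max_{0\le q\le2k}|J_q[g]|.
\]
\end{Lem}

\section{Preliminary results}

The first two lemmas serve Theorem \ref{T1}. We start with a countable form of the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. The argument is that of Lindenstrauss \cite{Lin}.

\begin{Lem}\label{Llyap}
Fix $Q\ge0$.
\begin{enumerate}
\item[(a)] If $u_1,u_2,\dots\ge0$ are measurable and $\sum u_j=1$, there is a partition of $\R$, up to null sets, into $E_j\subset\{u_j>0\}$ with $J_q[1_{E_j}]=J_q[u_j]$ for all $j$ and $q\le Q$.
\item[(b)] For every Borel set $E$ there is $V:E\to[0,1]$ with $J_q[1_{E\cap\{V\in I\}}]=|I|\,J_q[1_E]$ for all Borel sets $I\subset[0,1]$ and $q\le Q$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Consider the sequences $(w_j)$ in $L^\infty(\nu)$ with $0\le w_j\le1_{\{u_j>0\}}$, $\sum w_j\le1$ and $J_q[w_j]=J_q[u_j]$ for $q\le Q$. They form a nonempty convex set which is compact in the product of the weak$^*$ topologies. Take an extreme point. The conditions for $q=0$ give $\sum w_j=1$ a.e. If the $w_j$ are not indicators, then two of them, $w_i$ and $w_j$, exceed some $\epsilon>0$ on a set of positive measure. This set supports a nonzero $h$ with $|h|\le\epsilon$ which is orthogonal to $H_0,\dots,H_Q$. The perturbations $(w_i\pm h,w_j\mp h)$ contradict extremality.

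(b) Part (a), applied to $(\frac121_E,\frac121_E,1_{E^c})$, splits $E$ into two sets with equal coefficients. Split these again, and so on, and let the successive choices be the binary digits of $V$. The identity holds for dyadic intervals and hence for Borel sets.
\end{proof}

\begin{Lem}\label{Lpsi}
For $0<a<1$ and $Q\ge1$ there is a measurable $\Psi:\R\to\R$ such that $\Psi(\xi)$ is standard normal and
\[
E[H_q(\xi)\mid\Psi(\xi)]=a^qH_q(\Psi(\xi)),\qquad q\le Q.
\]
\end{Lem}

\begin{proof}
The Mehler kernel $\mathcal K_a(x,y)=\sum_qa^qH_q(x)H_q(y)/q!$ is positive and continuous. It is therefore the increasing limit of its lower step functions on the dyadic grids. Taking differences, we can write $\mathcal K_a(x,y)=\sum_jb_j1_{I_j}(x)1_{I_j'}(y)$ with $b_j>0$ and intervals $I_j,I_j'$. The functions $u_j=b_j\nu(I_j')1_{I_j}$ add up to $1$. Take $E_j$ from Lemma \ref{Llyap}(a) and $V_j:E_j\to[0,1]$ from part (b). On $E_j$ let $\Psi$ be the quantile function of $\nu(\,\cdot\mid I_j')$, evaluated at $V_j$. For a Borel set $I$ and $0\le q\le Q$ we get
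\[
\int_{\{\Psi\in I\}}H_q\,d\nu=\sum_j\nu(I\mid I_j')J_q[u_j]
=\int_I\int\mathcal K_a(x,y)H_q(x)\,\nu(dx)\,\nu(dy)=a^q\int_IH_q\,d\nu.\qedhere
\]
\end{proof}

The remaining lemmas serve the upper bound in Theorem \ref{T2}. Put $t_n=r(n)^{1/2}$, fix an integer $N\ge3$ with $(N+1)D>1$, and let $v=\max\{2k+1,N\}$. All constants and all $O_P$ and $o_P$ terms are uniform in $G$ and in $\rho\in\mathcal R$. For vectors and arrays, $|\cdot|$ is the maximum norm. The next result is Lemma 1 of \cite{Ar}.

\begin{Lem}[Arcones]
Let $U,U'$ be jointly Gaussian standard normal vectors of the same dimension. Let $\psi\le1$ bound all row and column sums of the matrix $(|EU_iU_j'|)$. If $f(U)$ is square integrable and orthogonal to the polynomials of degree less than $\tau$, where $\tau\ge1$, then $|Ef(U)f(U')|\le\psi^\tau Ef(U)^2$.
\end{Lem}

For $\psi>1$ the bound is trivial. Let $S\subset\{0,\dots,n\}$ have at most $v$ elements, and let the covariance matrix of $(X_s)_{s\in S}$ have eigenvalues at least $1/2$. Suppose $f_i=f((X_{i+s})_{s\in S})$ has no components in the Wiener chaoses of order less than $\tau$. After standardizing the vectors, the lemma and $|\rho|\le Cr$ give
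\begin{equation}\label{arc}
E\Big(\frac1n\sum_{i\le n}f_i\Big)^2\le Ef_1^2\cdot\frac Cn\sum_{h=0}^{2n}r(h)^\tau .
\end{equation}
The last factor is $n^{-\min\{\tau D,1\}+o(1)}$. It is $O(t_n^2)$ for every $\tau\ge1$, and $O(1/n)$ for $\tau=N+1$.

Now let $(\zeta_s)_{s\le v}$ be jointly Gaussian and standard normal, with correlations $\varrho=(\varrho_e)$ indexed by the pairs $e\subset\{1,\dots,v\}$. For $S\subset\{1,\dots,v\}$ and bounded $f$ put
\[
\pi_S(f,\varrho;t)=E\prod_{s\in S}f(\zeta_s+t),
\]
and let $\pi_{S,j}=\pi_{S,j}(f,\varrho)$ be its $j$-th Taylor coefficient at $t=0$. Let $\theta(t)=Ef(\xi+t)$, so that $\theta^{(q)}(t)=J_q[f(\cdot+t)]$. For $|\varrho|$ small in terms of $v$, the formula of Kibble \cite{Ki} and Slepian \cite{Sl} states that
\begin{equation}\label{kibble}
\pi_S(f,\varrho;t)=\sum_\Gamma\ \prod_e\frac{\varrho_e^{n_e}}{n_e!}\ \prod_{s\in S}\theta^{(q_s)}(t).
\end{equation}
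The sum runs over the multigraphs $\Gamma$ on $S$ without loops, with edge multiplicities $n_e$ and degrees $q_s$.

\begin{Lem}\label{Lgraph}
Let $|f|,|f'|\le1$, $|\varrho|,|\varrho'|\le\epsilon$ and $j\le N$. There is $C=C(v)$ such that the graphs with $d$ edges contribute at most $C(C\epsilon)^d$ in absolute value to $\pi_{S,j}$. Their contribution changes by at most $C(C\epsilon)^d\|f-f'\|_*$ if $f$ is replaced by $f'$. For $d\ge1$ it changes by at most $C(C\epsilon)^{d-1}|\varrho-\varrho'|$ if $\varrho$ is replaced by $\varrho'$.
\end{Lem}

\begin{proof}
There are at most $v^{2d}$ such graphs. The bound $q_s!\le v^{q_s}\prod_{e\ni s}n_e!$ gives $\prod_s\sqrt{q_s!}\le v^d\prod_en_e!$. Differentiate \eqref{kibble} by Leibniz' rule, and use $|J_q[f]|\le\sqrt{q!}$ and $(q+i)!\le2^{q+i}q!\,i!$. This proves the first claim. For the other two, exchange one factor at a time.
\end{proof}

For $\mu=(\mu_3,\dots,\mu_N)$ define
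\[
\Lambda_S(f,\varrho,\mu)=\pi_{S,0}(f,\varrho)+\sum_{j=3}^N\mu_j\,\pi_{S,j}(f,\varrho).
\]
The next lemma is a higher order reduction principle in the spirit of Ho and Hsing \cite{HH}. The fluctuations of order one and two are absorbed into the parameters, and the others are the same for all lags.

\begin{Lem}\label{Lred}
There are random variables $\alpha,\beta=O_P(t_n)$ and $\mu_3,\dots,\mu_N=o_P(1)$, depending only on $X_1,\dots,X_n$, with the following property. For every fixed and sufficiently large integer $b$, every $S\subset\{1,\dots,v\}$ and every Borel set $A$,
\[
\frac1n\sum_{i\le n}\prod_{s\in S}1_A(X_{i+bs})=\Lambda_S(1_{\tilde A},\tilde\varrho,\mu)+O_P(n^{-1/2}),
\]
where $\tilde A=(A-\alpha)/\sqrt{1+\beta}$ and $\tilde\varrho_{\{s,s'\}}=(\rho(b|s-s'|)+\beta)/(1+\beta)$.
\end{Lem}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $(X_{bs})_{s\in S}$. For large $b$ its eigenvalues are at least $1/2$. Let $\pi(t,y)$ be the probability of $A^S$ under the normal law with mean $t\mathbf 1$ and covariance $\Sigma+y\mathbf 1\mathbf 1^\top$. Near the origin its derivatives of any fixed order are bounded, uniformly in $A$, and $\partial_y\pi=\frac12\partial_t^2\pi$.

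The component of the $i$-th summand in the $j$-th chaos is
\[
\frac1{j!}\sum_{s_1,\dots,s_j\in S}c_{s_1\dots s_j}:\!X_{i+bs_1}\cdots X_{i+bs_j}\!:\,,
\]
where the colons denote the Wick product. The coefficients are the partial derivatives of $u\mapsto E\prod_s1_A(X_{bs}+u_s)$ at $0$. They are bounded and add up to $\partial_t^j\pi(0,0)$. By \eqref{arc} the chaoses of order above $N$ contribute $O_P(n^{-1/2})$ to the average.

For $j\le N$ let $U_i=\ :\!X_{i+bs_1}\cdots X_{i+bs_j}\!:-\,H_j(X_i)$. Then $\Cov(U_0,U_h)$ is a signed sum of $4\,j!$ products, half of them with each sign. Each product has $j$ factors of the form $\rho(h+u)$ with $|u|\le bv$, and so differs from $\rho(h)^j$ by at most $j\sum_{|u|\le bv}|\rho(h+u+1)-\rho(h+u)|$. This is summable in $h$ by \eqref{classR}, so $n^{-1}\sum_{i\le n} U_i=O_P(n^{-1/2})$. With $\bar H_j=n^{-1}\sum_{i\le n}H_j(X_i)$, the average in the lemma is thus
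\begin{equation}\label{expan}
\sum_{j=0}^N\frac{\bar H_j}{j!}\,\partial_t^j\pi(0,0)+O_P(n^{-1/2}).
\end{equation}

Put $\alpha=\bar H_1$ and $\beta=\bar H_2-\bar H_1^2$. Both are $O_P(t_n)$ by \eqref{arc}. Define $\mu_j^0$ by the identity of power series
\[
\sum_{j=0}^N\bar H_j\frac{z^j}{j!}=e^{\alpha z+\beta z^2/2}\Big(1+\sum_{j=3}^N\mu_j^0\frac{z^j}{j!}\Big)+O(z^{N+1}).
\]
Let $\delta_n=n^{-1/(2N+2)}$. For $1\le j\le N$ we have $\min\{jD,1\}>j/(N+1)$. Hence, with probability tending to one, $|\bar H_j|\le\delta_n^j$ for all these $j$, and then $|\beta|\le2\delta_n^2$ and $|\mu_j^0|\le C\delta_n^j$. Taylor's formula and the heat equation give
\[
\partial_t^j\pi(\alpha,\beta)=\sum_{i+2l\le N-j}\frac{\alpha^i(\beta/2)^l}{i!\,l!}\,\partial_t^{j+i+2l}\pi(0,0)+O(\delta_n^{N+1-j}).
\]
So the sum in \eqref{expan} equals $\pi(\alpha,\beta)+\sum_{j=3}^N\mu_j^0\,\partial_t^j\pi(\alpha,\beta)/j!+O(n^{-1/2})$. Finally $\pi(\alpha+t,\beta)=\pi_S(1_{\tilde A},\tilde\varrho;t/\sqrt{1+\beta})$, and we take $\mu_j=\mu_j^0(1+\beta)^{-j/2}$.
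\end{proof}

Let $\hat\gamma_x(h)$ be the sample covariance of the pairs $(1_{\{Y_i\le x\}},1_{\{Y_{i+h}\le0\}})$, $i\le n$. The true covariance is $\psi_x(\rho(h))$, where
\[
\psi_x(z)=\sum_{q\ge1}J_q(x)J_q(0)\frac{z^q}{q!}.
\]

\begin{Lem}\label{Lcov}
Let $h=h_n\to\infty$, $h\le n$ and $0<\omega<\min\{D,1/2\}$. Then
\[
\sup_x|\hat\gamma_x(h)-\psi_x(\rho(h))|=O_P\big(r(h)t_n+n^{-\omega}\big).
\]
\end{Lem}

\begin{proof}
Let $V(s)=\nu(G<G(s))+\nu(\{s'\le s:G(s')=G(s)\})$. Then $V(X_i)$ is uniform, and almost surely $1_{\{Y_i\le x\}}=1_{\{V(X_i)\le F(x)\}}$ for all $x$. So we may use the index $u\in[0,1]$ instead of $x$. Put $I_i(u)=1_{\{V(X_i)\le u\}}-u$ and $Z_i=I_i(F(0))$.

Let $U(u)$ be the average of $I_i(u)$, or that of $I_i(u)Z_{i+h}$, after removal of the chaoses of order $0$ and $1$. By \eqref{arc},
\[
E(U(u)-U(u'))^2\le n^{-\min\{2D,1\}+o(1)}|u-u'|.
\]
Take the dyadic grid with mesh in $(1/(2n),1/n]$. At a grid point, $U$ is a sum of at most one increment from each of $O(\log n)$ dyadic levels. The largest squared increment of a level is at most the sum of all its squared increments. Hence the maximum of $|U|$ over the grid is $O_P(n^{-\omega})$.

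The first chaos component of $I_i(u)$ is a bounded multiple of $X_i$. That of $I_i(u)Z_{i+h}$ is $c_1X_i+c_2X_{i+h}$. By Mehler's formula, $c_1,c_2$ are the partial derivatives at the origin of $\sum_{q\ge0}\theta_1^{(q)}(t_1)\theta_2^{(q)}(t_2)\rho(h)^q/q!$, where $\theta_1,\theta_2$ belong to the two centered indicators. Since $\theta_1(0)=\theta_2(0)=0$, the term $q=0$ drops out and $c_1,c_2=O(r(h))$. The mean of the $X_i$ is $O_P(t_n)$. So, uniformly on the grid, the average of $I_i(u)Z_{i+h}$ is within $O_P(r(h)t_n+n^{-\omega})$ of its expectation, and the product of the two sample means is $O_P(t_n^2+n^{-\omega})=O_P(n^{-\omega})$.

Between neighbouring grid points $u<u'$ the true covariance varies by at most $1/n$. The sample covariance varies by at most the proportion of the $V(X_i)$ in $(u,u']$. By the decomposition of $I_i(u')-I_i(u)$, these proportions are uniformly at most $1/n+O_P(n^{-1/2}t_n)+O_P(n^{-\omega})$.
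\end{proof}

\section{Proofs of the main results}

All lower bounds use Le Cam's two point inequality. If two models $P,P'$ have functions $J,J'$ with $\err(J,J')>2\epsilon$, then every estimator satisfies
\begin{equation}\label{lecam}
P(\err(\hat J,J)>\epsilon)+P'(\err(\hat J,J')>\epsilon)\ge1-\TV(P,P').
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Take $\Psi$ from Lemma \ref{Lpsi} with $Q\ge m$. Then $G\circ\Psi$ has marginal $F$ and $J_q^{G\circ\Psi}=a^qJ_q^G$ for $q\le m$. In particular $G\circ\Psi\in\mathcal M$. Let $(W_i)$ be a Gaussian sequence with correlation function $\lambda^{-2}\cdot\rho$ and put $\beta=\lambda/a<1$. The sequences
\[
X_i=\lambda W_i+\sqrt{1-\lambda^2}\,\xi_i,\qquad X_i'=\beta W_i+\sqrt{1-\beta^2}\,\xi_i
\]
have correlation functions $\rho$ and $a^{-2}\cdot\rho$. Given $(W_i)$, each of them has independent coordinates. Given $W_i=w$, the $\nu$-densities of $X_i$ and of $\Psi(X_i')$ at $y$ are
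\[
\sum_q\frac{\lambda^q}{q!}H_q(w)H_q(y)\qquad\text{and}\qquad\sum_q\frac{\beta^q}{q!}H_q(w)E[H_q(\xi)\mid\Psi(\xi)=y].
\]
The terms with $q\le Q$ coincide. The differences of the other terms are orthogonal in $L^2(\nu\otimes\nu)$ and have norms at most $2\beta^q$. Adding the conditional distances of the $n$ coordinates, we obtain
\begin{equation}\label{tv}
\TV\big(P^n_{G,\rho},P^n_{G\circ\Psi,a^{-2}\cdot\rho}\big)\le\frac{n\beta^{Q+1}}{\sqrt{1-\beta^2}}.
\end{equation}
Take $Q=n+m$ and apply \eqref{lecam}.

(ii) We use a diagonal argument of the kind familiar from density estimation, see Devroye \cite{De}. Starting from $(G_0,c_0,n_0)=(G,1,0)$, we construct $(G_j,c_j,n_j)$ such that $G_j$ has marginal $F$, $c_{j-1}\le c_j<1/\lambda$, and $J_q^{G_j}=c_j^{-q/2}J_q^G$ for $q\le m$. In step $j$ choose $a<1$ so close to $1$ that $c_{j-1}a^{-2}<1/\lambda$ and
\begin{align}
(1-a^m)\|J_m^G\|_\infty&\le2^{-j}\epsilon_{n_i}\quad\text{for }1\le i<j,\label{d1}\\
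\nu\big(|G_{j-1}\circ\Psi-G_{j-1}|>2^{-j}\big)&\le2^{-j}.\label{d2}
\end{align}
By Lusin's theorem \eqref{d2} can be achieved for all $Q\ge1$ at once, because $\Psi$ preserves $\nu$ and $E(\Psi(\xi)-\xi)^2=2(1-a)$. Next choose $n_j>n_{j-1}$ with $4\epsilon_{n_j}<(1-a^m)\|J_m^{G_{j-1}}\|_\infty$. Apply \eqref{tv} to $c_{j-1}\cdot\rho$, with $\lambda\sqrt{c_{j-1}}$ in place of $\lambda$. For large $Q$ the two candidates
\[
(G_{j-1},c_{j-1})\qquad\text{and}\qquad(G_{j-1}\circ\Psi,c_{j-1}a^{-2})
\]
give laws of $n_j$ observations at distance at most $2^{-j}$. By \eqref{lecam}, under one of them the error of $\hat J_{n_j}$ exceeds $2\epsilon_{n_j}$ with probability at least $(1-2^{-j})/2$. Call this candidate $(G_j,c_j)$.

By \eqref{d2} the $G_j$ converge a.e.\ to some $G'$ with marginal $F$, and $c_j\to c\le1/\lambda$. We have $J_q^{G'}=c^{-q/2}J_q^G$ for $q\le m$, first at the continuity points of $F$ and then everywhere by right continuity. So $G'\in\mathcal M$, and \eqref{d1} gives $\|J_m^{G'}-J_m^{G_j}\|_\infty\le\epsilon_{n_j}$. For fixed $n$ the laws $P^n_{G_i,c_i\cdot\rho}$ converge weakly to $P^n_{G',c\cdot\rho}$, since the underlying nondegenerate normal laws converge in total variation. By lower semicontinuity,
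\[
\TV\big(P^{n_j}_{G_j,c_j\cdot\rho},P^{n_j}_{G',c\cdot\rho}\big)\le\sum_{i>j}2^{-i}=2^{-j}.
\]
Thus under $(G',c\cdot\rho)$ the error of $\hat J_{n_j}$ exceeds $\epsilon_{n_j}$ with probability at least $\frac12-2^{1-j}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T2}]
\emph{The term $t_n$.} Let $\rho=c\cdot r\in\mathcal R_0$. The sequence $(r(j)-r(n))_+$ is convex and tends to zero, so it is positive definite. Hence we can write $X_i=X_i'+t\xi$ for $i\le n$, with $t=(c\,r(n))^{1/2}$ and one common $\xi$ independent of $(X_i')$. The laws of the data for $G(s)=s$ and $G(s)=s+t$ are therefore at distance at most $2\Phi(1/2)-1<1/2$. For large $n$ both transformations lie in $\mathcal G_1$. Their functions $J_1$ are $-\phi(x)$ and $-\phi(x-t)$, whose moduli differ by at least $t/C$ at $x=1$. Now \eqref{lecam} gives the lower bound in (ii). It also settles (i) for $k=1$, as $n^{-1/2}=o(t_n)$.

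\emph{The term $n^{-1/(2k)}$, for $k\ge2$.} On the monic polynomials $p$ of degree $2k-1$ consider
\[
I(p)=\int\big(p_+(y)\Phi(-y)+p_-(y)\Phi(y)\big)\,dy.
\]
This functional is finite and convex, and $I(p)\ge\int|p(y)|\Phi(-|y|)\,dy$. So it has a minimizer $p$. The set $A_*=\{p\le0\}$ is a union of at most $k$ intervals, contains a left half-line and is bounded above. Hence $g(y)=1_{A_*}(y)-\Phi(-y)$ satisfies $|g(y)|\le Ce^{-y^2/2}$. By dominated convergence the derivative of $I$ at $p$ in the direction $y^j$ is $-\int y^jg(y)\,dy$. Therefore
\begin{equation}\label{vanish}
\int y^jg(y)\,dy=0,\qquad0\le j\le2k-2.
\end{equation}

For small $\delta\le1/4$ let $a=(1+\delta^2)^{-1/2}$, so that $T_a1_{(-\infty,0]}(s)=\Phi(-s/\delta)$. We compare
\[
G_0=1_{(0,\infty)},\quad\rho_0=\tfrac34a^2\cdot r\qquad\text{with}\qquad G_1=1-1_{\delta A_*},\quad\rho_1=\tfrac34\cdot r.
\]
We have $J_1^{G_0}(0)=-\phi(0)$. Taylor's formula and \eqref{vanish} give
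\[
J_1^{G_1}(0)=-a\phi(0)+\delta\int g(y)\,\delta y\,\phi(\delta y)\,dy=-a\phi(0)+O(\delta^{2k}).
\]
Thus both models lie in $\mathcal G_k\times\mathcal R_0$, and $\err(J_1^{G_0},J_1^{G_1})\ge\delta^2/C$ because $k\ge2$.

Let $(W_i)$ be centered Gaussian with covariances $\frac34r(j)$, $j\ge0$. Realize the latent sequence of model $1$ as $X_i=W_i+\xi_i/2$, and that of model $0$ as $aX_i+\sqrt{1-a^2}\,\xi_i'$. Given $(W_i)$, the observations are independent. They vanish with probability $u_0(W_i)$ in model $0$ and $u_1(W_i)$ in model $1$, where
\[
u_0(w)=\Phi\big(-w/\sqrt{1/4+\delta^2}\big),\qquad u_1(w)-u_0(w)=\delta\int g(y)\varphi(\delta y-w)\,dy
\]
and $\varphi(s)=2\phi(2s)$. Since $(s-w)^2\ge\frac23w^2-2s^2$,
\[
|\varphi^{(2k-1)}(s-w)|\le Ce^{-1.8(s-w)^2}\le Ce^{-1.2w^2+3.6s^2}.
\]
Taylor's formula, \eqref{vanish} and $3.6\,\delta^2<1/4$ now give $|u_1(w)-u_0(w)|\le C\delta^{2k}e^{-1.2w^2}$. On the other hand $u_0(1-u_0)\ge\frac12\Phi(-2|w|)\ge e^{-2.4w^2}/C$. The Kullback--Leibler divergence of the two Bernoulli laws is thus at most
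\[
\frac{(u_1-u_0)^2}{u_0(1-u_0)}\le C\delta^{4k},
\]
uniformly in $w$. The divergence between the two joint laws of $(W_i,Y_i)_{i\le n}$ is then at most $Cn\delta^{4k}$. Choose $\delta^{4k}$ as a small multiple of $1/n$. Pinsker's inequality gives $\TV\le1/2$, and \eqref{lecam} completes the proof.
\end{proof}

\begin{Rem}
The slow rate is not caused by ties. In both models replace $G$ by $-V$ on $\{G\le0\}$ and by $V$ on the complement, with $V$ taken from Lemma \ref{Llyap}(b) on each of the two sets. Then $F$ is continuous and $J_1(0)$ is unchanged. By the computation leading to \eqref{tv}, as $Q\to\infty$ the law of the new sample tends in total variation to that of the old binary sample together with independent uniform variables.
\end{Rem}

\begin{proof}[Proof of Lemma \ref{Lmom}]
Let $\eta=\max_{q\le2k}|J_q[g]|$, $h=T_a1_{A'}$ and $\delta=\sqrt{1-a^2}$. By the Cauchy--Schwarz inequality, $A$, $A'$ and their complements have $\nu$-measure at least $\kappa^2/4$. After changing $A$ on a finite set, let $z_1<\dots<z_K$ be the jumps of $1_A$, where $K\le2k$. Choose the sign of $p(x)=\pm\prod_i(x-z_i)$ so that $p\ge0$ on $A$ and $p\le0$ elsewhere. Since $0\le h\le1$, we have $gp\ge0$, and therefore
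\begin{equation}\label{pos}
\int|gp|\,d\nu=\int gp\,d\nu\le C\eta.
\end{equation}

Let $a<1$. We claim that $\min\{h,1-h\}\ge1/C$ on an interval $I$ of length $\delta/2$ with centre in $[-x_1,x_1]$, where $x_1=2(M+2)/\kappa$. Both $A'$ and its complement contain an interval in $[-M-2,M+2]$ of a length $\ell>0$ depending only on $k$ and $\kappa$. If $\delta>\ell/4$, the claim follows with centre $0$. If $\delta\le\ell/4$, then $h(x)>1/2$ when $ax$ is the midpoint of the first interval, and $h(x)<1/2$ when $ax$ is the midpoint of the second. So $h(x_0)=1/2$ for some $|x_0|\le x_1$. As $|h'|\le1/\delta$, the claim follows with centre $x_0$.

In particular $|g|\ge1/C$ on $I$. The points of $I$ at distance at least $\delta/(16k)$ from all $z_i$ form a set of length at least $\delta/4$. On this set $|p|\ge\delta^{2k-1}/C$. This is clear if $K\le2k-1$. If $K=2k$, then $A\subset[z_1,z_K]$ and so $z_K-z_1\ge\kappa^2/4$. At every point, one of the $2k$ factors of $p$ then has modulus at least $\kappa^2/8$, and the bound holds again. Now \eqref{pos} yields
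\begin{equation}\label{delta}
(1-a)^k\le\delta^{2k}\le C\eta,
\end{equation}
which is trivial for $a=1$.

On $(x_1,\infty)$ the function $1_A$ is constant. There $h$ is within $\Phi(-1/\delta)\le C\delta^{2k}\le C\eta$ of a constant, and it is constant if $a=1$. So $g$ is within $C\eta$ of a constant, and this constant is $O(\eta)$ by \eqref{pos}. The same holds on $(-\infty,-x_1)$. Using \eqref{pos} on $[-x_1,x_1]$, we conclude that
\begin{equation}\label{pos2}
\int|g(x)p(x)|e^{x^2/4}\,\nu(dx)\le C\eta.
\end{equation}
Cram\'er's inequality $|H_q(x)|\le C\sqrt{q!}\,e^{x^2/4}$ and $H_q'=qH_{q-1}$ give $|H_q^{(i)}(x)|\le C2^q\sqrt{q!}\,e^{x^2/4}$ for $i\le2k$. Write $H_q=p_q+pw_q$ with polynomials $p_q,w_q$ and $\deg p_q<K$. By Newton's interpolation formula, the coefficients of $p_q$ are at most $C2^q\sqrt{q!}$ in modulus, and $|w_q(x)|\le C2^q\sqrt{q!}\,e^{x^2/4}$. With \eqref{pos2} this gives $|J_q[g]|\le C2^q\sqrt{q!}\,\eta$ for all $q$.
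\end{proof}

For the upper bound we use two sets of lags, a near one and a far one. Let $B'=2Bv$. For $0<\bar\epsilon<\epsilon$ let $\Theta$ be the set of all $\vartheta=(A,\varrho,\bar\varrho,\mu)$ with
\[
A\in\mathcal A,\qquad\epsilon/B'\le\varrho_e\le B'\epsilon\ \text{ for all }e,\qquad|\bar\varrho|\le B'\bar\epsilon,\qquad|\mu|\le\bar\epsilon.
\]
Let $\Lambda(\vartheta)$ be the vector of all $\Lambda_S(1_A,\varrho,\mu)$ and $\Lambda_S(1_A,\bar\varrho,\mu)$, $S\subset\{1,\dots,v\}$.

\begin{Lem}\label{Linv}
If $\epsilon$ is small enough, and $\bar\epsilon$ is small enough in terms of $\epsilon$, there is a constant $C$ such that
\[
|J_1[1_A]-J_1[1_{A'}]|^k\le C|\Lambda(\vartheta)-\Lambda(\vartheta')|\qquad\text{for all }\vartheta,\vartheta'\in\Theta.
\]
\end{Lem}

\begin{proof}
Put $\eta=|\Lambda(\vartheta)-\Lambda(\vartheta')|$. We may assume $\eta\le\bar\epsilon$ and $J:=J_1[1_A]\le J_1[1_{A'}]$. Let
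\[
a=J/J_1[1_{A'}]\in[\kappa/2,1],\qquad f=1_A,\qquad f'=T_a1_{A'},\qquad e_q=J_q[f'-f].
\]
Then $e_1=0$. Integrating out independent noise shows that $\pi_S(1_{A'},\varrho';t)=\pi_S(f',\varrho'/a^2;t/a)$. So $\Lambda(\vartheta')$ does not change if we replace $1_{A'},\varrho',\bar\varrho',\mu_j'$ by $f',\varrho'/a^2,\bar\varrho'/a^2,\mu_j'/a^j$. We do this and keep the names $\varrho',\bar\varrho',\mu'$. Then $|\varrho'|\le C\epsilon$ and $|\bar\varrho'|,|\mu'|\le C\bar\epsilon$. Put
\[
\Delta_f=\|f-f'\|_*,\qquad\Delta_\varrho=|\varrho-\varrho'|,\qquad\Delta=\Delta_f+\Delta_\varrho+|\bar\varrho-\bar\varrho'|+|\mu-\mu'|,\qquad\eta_1=\eta+\bar\epsilon\Delta.
\]
The constants below do not depend on $\epsilon$ and $\bar\epsilon$.

\emph{Step 1: the far lags determine $\mu$.} For $z\in[0,1]$, the quantity $\Lambda_S(f-z,\cdot,\cdot)$ is a linear combination of the $\Lambda_{S'}(f,\cdot,\cdot)$, $S'\subset S$, with coefficients $(-z)^{|S\setminus S'|}$. Let $\pi_{S,j}$ and $\pi'_{S,j}$ belong to $f-z$ and $f'-z$, using either the two near arrays or the two far arrays. By Lemma \ref{Lgraph} we have $\mu_j'(\pi'_{S,j}-\pi_{S,j})=O(\bar\epsilon\Delta)$. Hence
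\begin{equation}\label{lin}
\pi'_{S,0}-\pi_{S,0}+\sum_{j=3}^N(\mu_j'-\mu_j)\pi_{S,j}=O(\eta_1).
\end{equation}
Take $z=J_0[f]$, the far arrays and $3\le|S|\le N$. The singleton coordinates of $\Lambda$ show that $|e_0|\le C\bar\epsilon$, and also $|e_0|\le\Delta$. A graph on $S$ with at most one edge has an isolated vertex. It contributes nothing to $\pi_{S,0}$. To $\pi'_{S,0}$ it contributes $e_0^{|S|}$ or $e_0^{|S|-2}J^2\bar\varrho_e'$, which is $O(\bar\epsilon\Delta)$. By Lemma \ref{Lgraph} the remaining graphs contribute $O(\bar\epsilon\Delta)$ to $\pi'_{S,0}-\pi_{S,0}$. Moreover $\pi_{S,j}$ is within $O(\bar\epsilon)$ of the coefficient of $t^j$ in
\[
(\theta(t)-z)^{|S|}=J^{|S|}t^{|S|}+O(t^{|S|+1}).
\]
Up to errors $O(\eta_1)$, the equations \eqref{lin} for $|S|=3,\dots,N$ are thus a triangular system for $\mu'-\mu$ with bounded entries and diagonal entries $J^{|S|}$. It follows that $|\mu-\mu'|\le C\eta_1$.

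Now \eqref{lin} with $z=0$ shows that all moments $\pi_{S,0}$ and $\pi'_{S,0}$, near and far, differ by $O(\eta_1)$. The same is then true of the central moments, obtained from $f-J_0[f]$ and $f'-J_0[f']$, because they are polynomials in the moments. The central moments are given by \eqref{kibble} at $t=0$, restricted to graphs without isolated vertices.

\emph{Step 2: the near lags determine the Hermite coefficients.} Let $x_q=\epsilon^q|e_q|$ and $x=\max_{2\le q\le2k}x_q$. Take $|S|=j+1$ with $2\le j\le2k$, and compare the two near central moments. Every graph involved has at least two edges. So replacing $\varrho'$ by $\varrho$ costs $O(\epsilon\Delta_\varrho)$. After this replacement, the graphs with more than $2k$ edges contribute $O(\epsilon^{2k+1}\Delta_f)$ to the difference.

In each of the finitely many other graphs, exchange $f'$ for $f$ one vertex at a time. A vertex of degree $1$ contributes nothing. A vertex of degree $q\ge2$ in a graph with $d$ edges contributes $O(\epsilon^{d-q}x_q)$, which is $O(\epsilon x)$ unless $d=q$. If $d=q$, the vertex meets every edge. As no vertex is isolated, we then have $q\ge j$, with equality exactly for the simple star centered at this vertex. These stars contribute
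\[
e_jJ^j\sum_{s\in S}\ \prod_{s'\in S\setminus\{s\}}\varrho_{\{s,s'\}},
\]
whose modulus is at least $x_j/C$. Therefore
\[
x_j\le C\Big(\eta_1+\sum_{q=j+1}^{2k}x_q+\epsilon x+\epsilon\Delta_\varrho+\epsilon^{2k+1}\Delta_f\Big).
\]
Downward induction on $j$ gives
\begin{equation}\label{xb}
x\le C(\eta_1+\epsilon x+\epsilon\Delta_\varrho+\epsilon^{2k+1}\Delta_f).
\end{equation}
For a pair $S=e$ the central moment is $\sum_{q\ge1}J_q[f]^2\varrho_e^q/q!$. Its derivative in $\varrho_e$ is $J^2+O(\epsilon)$, and likewise for $f'$. Hence, for small $\epsilon$,
\begin{equation}\label{rb}
\Delta_\varrho\le C(\eta_1+x+\epsilon^{2k+1}\Delta_f),\qquad|\bar\varrho-\bar\varrho'|\le C(\eta_1+\Delta_f).
\end{equation}

\emph{Step 3: conclusion.} For small $\epsilon$, \eqref{xb} and \eqref{rb} give $x+\Delta_\varrho\le C(\eta_1+\epsilon^{2k+1}\Delta_f)$. Since $|e_0|\le C\eta_1$ and $e_1=0$, Lemma \ref{Lmom} yields
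\[
\Delta_f\le C\max_{q\le2k}|e_q|\le C\epsilon^{-2k}\eta_1+C\epsilon\Delta_f.
\]
For small $\epsilon$ the last term is absorbed on the left. Collecting all bounds, we get $\Delta\le C\epsilon^{-2k}(\eta+\bar\epsilon\Delta)$. If $C\epsilon^{-2k}\bar\epsilon\le1/2$, then $\Delta\le2C\epsilon^{-2k}\eta$. A second use of Lemma \ref{Lmom} gives
\[
|J_1[1_A]-J_1[1_{A'}]|^k\le(1-a)^k\le C\Delta_f\le C\epsilon^{-2k}\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T2}]
The rates are regularly varying, so we may use $2n$ observations. Replacing $X_i$ by $-X_i$ and $G(s)$ by $G(-s)$ changes only the sign of $J_1$. We may thus assume $J_1(0)\ge\kappa$.

\emph{Step 1: the value $J_1(0)$ for $G\in\mathcal G_k$.} Choose integers $B\le b<\bar b$ so large that Lemma \ref{Lred} applies to both, that $r(vb)\ge r(b)/v$, and that Lemma \ref{Linv} holds with $\epsilon=r(b)$ and $\bar\epsilon=r(\bar b)$. Let $\hat\Lambda$ be the vector of the averages
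\[
\frac1n\sum_{i\le n}\prod_{s\in S}1_{\{Y_{i+bs}\le0\}},\qquad\frac1n\sum_{i\le n}\prod_{s\in S}1_{\{Y_{i+\bar bs}\le0\}},\qquad S\subset\{1,\dots,v\}.
\]
Fix a sequence in $\Theta$ whose image is dense in $\Lambda(\Theta)$. Let $\hat\vartheta$ be its first member with $|\hat\Lambda-\Lambda(\hat\vartheta)|\le\inf_{\vartheta\in\Theta}|\hat\Lambda-\Lambda(\vartheta)|+1/n$, and let $\hat A$ be the corresponding set.

Apply Lemma \ref{Lred} to $A=\{G\le0\}$ with $b$ and with $\bar b$. It provides a random parameter $\tilde\vartheta$, with set $\tilde A$, such that $\hat\Lambda-\Lambda(\tilde\vartheta)=O_P(n^{-1/2})$. The true near correlations lie in $[2\epsilon/B',B\epsilon]$ and the far ones in $[0,B\bar\epsilon]$. Also $J_1[1_{\tilde A}]=J_1(0)+O_P(t_n)$. Hence $\tilde\vartheta\in\Theta$ with probability tending to one, and $\Lambda(\hat\vartheta)-\Lambda(\tilde\vartheta)=O_P(n^{-1/2})$. Lemma \ref{Linv} gives
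\begin{equation}\label{level}
J_1[1_{\hat A}]=J_1(0)+O_P\big(t_n+n^{-1/(2k)}\big).
\end{equation}

\emph{Step 2: the ratio $J_1(x)/J_1(0)$ for $G\in\mathcal G_\infty$.} The functions $\psi_x$ are analytic and bounded by $1$ on the unit disc, with $\psi_x(0)=0$ and $\psi_0'(0)\ge\kappa^2$. So $\psi_0$ has an analytic inverse on a disc around $0$ whose radius depends only on $\kappa$. On this disc the functions
\[
\chi_x(y)=\psi_x(\psi_0^{-1}(y))/y
\]
are analytic and uniformly bounded, and $\chi_x(0)=J_1(x)/J_1(0)$. We estimate this value by Richardson extrapolation.

Choose $\omega\in(D/2,\min\{D,1/2\})$ and $\sigma\in(0,1)$ with $\sigma D<\omega-D/2$. Choose integers $p$ and $T$ with $p\sigma>1/2$ and $T^D>4B^2$. Put $h_j=T^j\lfloor n^\sigma\rfloor$ for $1\le j\le p$, and $s_n=r(h_1)$. Then $n^{-\omega}=o(s_nt_n)$ and $s_n^p=o(t_n)$. All $\rho(h_j)$ are of the exact order $s_n$, and $\rho(h_{j+1})\le\rho(h_j)/4$ for large $n$. By Lemma \ref{Lcov},
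\[
\hat\gamma_x(h_j)=\psi_x(\rho(h_j))+O_P(s_nt_n)
\]
uniformly in $x$. Let $y_j=\hat\gamma_0(h_j)$. With probability tending to one the $y_j$ are of the exact order $s_n$ and $0<y_{j+1}\le y_j/2$. Moreover $\hat\gamma_x(h_j)/y_j=\chi_x(y_j)+O_P(t_n)$, uniformly in $x$.

On this event the Lagrange weights $w_j=\prod_{i\ne j}y_i/(y_i-y_j)$ are bounded by $2^p$. They reproduce the value at $0$ of every polynomial of degree less than $p$. By Taylor's formula for $\chi_x$,
\begin{equation}\label{shape}
\sup_x\Big|\sum_{j=1}^pw_j\frac{\hat\gamma_x(h_j)}{y_j}-\frac{J_1(x)}{J_1(0)}\Big|=O_P(t_n+s_n^p)=O_P(t_n).
\end{equation}
If the sum is undefined, we set it to zero. The product of the estimators in \eqref{level} and \eqref{shape} proves (i).

\emph{Step 3: known correlations.} If $\rho$ is known, extrapolate the values $y_j/\rho(h_j)$ in the same way, with nodes $\rho(h_j)$. This estimates the value of $\psi_0(z)/z$ at $z=0$, which is $J_1(0)^2\ge\kappa^2$, with error $O_P(t_n)$. The square root of its positive part replaces \eqref{level}. Steps 2 and 3 use only $G\in\mathcal G_\infty$, so (ii) follows.
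\end{proof}

\end{document}
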